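# Pay Only for the Competitors: Contextual Bandits Beyond the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $K$ arms, a known class $\mathcal F$ of mean reward functions, and adversarial contexts. When the best arm leads by a gap $\Delta$, a small eluder dimension yields logarithmic regret. This condition is not necessary, and to our knowledge no quantity has been shown to determine the regret class by class. We introduce such a quantity, the competition number $C_n(\mathcal F)$, and an algorithm called PACE that explores only when an optimistic hypothesis cannot be refuted by exploitation. We show that (i) the minimax regret of every finite class with gap $\Delta$ lies between $C_n(\mathcal F)/28$ and $O(K\ln(|\mathcal F|n)(C_n(\mathcal F)+1/\Delta))$, and (ii) every online learnable class with a gap has minimax regret $O(1)$, $\Theta(\ln n)$ or $\widetilde\Theta(\sqrt n)$, according to an explicit combinatorial criterion. The same classification holds for worst-case i.i.d. contexts. We also give a three-armed class on which PACE has regret $O(\ln^2 n)$, while every algorithm that pulls only plausibly optimal arms suffers $\Omega(\sqrt n)$.

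## 1 Introduction

In a contextual bandit problem, the learner knows a class $\mathcal F$ of functions $\mathcal X\times[K]\to[0,1]$ that contains an unknown truth $f^*$. At round $t$ she sees a context $x_t$, pulls an arm $a_t$, and observes a noisy value of $f^*(x_t,a_t)$. Her regret is
$$\mathbb E\,\mathrm{Reg}_n=\mathbb E\sum_{t=1}^n\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$

Regret $O(\sqrt{Kn\ln|\mathcal F|})$ is achievable for every finite class [6]. Without contexts, a gap between the best and second-best arms reduces this to a logarithm of $n$. With contexts, whether a gap helps depends on $\mathcal F$.

Foster, Rakhlin, Simchi-Levi and Xu [7] asked which structural properties permit such fast rates. For adversarial contexts, they proved upper bounds in terms of the eluder dimension [16]. Their lower bounds concern specially constructed classes or a more restrictive dimension, so the two sides need not match for a given class. This leaves the following question: *for an arbitrary class with a gap, how large is the minimax regret, and when is it logarithmic?*

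We answer it using a distinction between hypotheses from the analysis of the CROP algorithm of Jun and Zhang [11], which concerns bandits without contexts. CROP does not follow optimistic hypotheses. It prices the arms under a pessimistic reference and pulls informative arms until either the optimists or the reference is refuted. Its logarithmic cost comes only from *competing* hypotheses, which agree with the truth on its best arm but prefer another arm. The *docile* hypotheses, which disagree on that arm, are refuted by exploitation.

From this viewpoint the eluder dimension overcharges twice: it counts docile hypotheses, and it ignores information carried by arms that nobody believes optimal. In Section 2 we define a quantity that corrects both. Section 3 presents PACE, and Section 4 bounds its regret. The main step turns any run with much exploration into an instance that is hard for every learner. Section 5 gives the matching lower bound, and Section 6 classifies infinite classes. Related work and full proofs are in the appendix.

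## 2 Problem definition and preliminaries

Let $K\ge2$. The context $x_t$ may depend on the whole past. The reward is $y_t=f^*(x_t,a_t)+\xi_t$, where $\xi_t$ is conditionally 1-sub-Gaussian. We write $f(x)$ for the vector $(f(x,a))_a$ and $a_f(x)$ for a best arm. Define
$$\Delta_f(x,a)=\max_b f(x,b)-f(x,a),\qquad \Delta(f)=\inf_x\min_{a\ne a_f(x)}\Delta_f(x,a).$$
The class *has gap* $\Delta>0$ if $\Delta(f)\ge\Delta$ for all $f\in\mathcal F$. We denote by $R_n(\mathcal F)$ the minimax regret over $f^*\in\mathcal F$ and all adversaries, under $\mathcal N(0,1)$ noise.

**The competition number.** Fix $f$ with $\Delta(f)>0$. Suppose that at context $x$ we pull $a_f(x)$ for $\ell$ rounds and spend regret $w$ on each other arm. The evidence collected against $g$ is measured by
$$I_f(g;x,\ell,w)=\ell\,(g-f)^2(x,a_f(x))+\sum_{a\ne a_f(x)}\frac{w}{\Delta_f(x,a)}\,(g-f)^2(x,a).$$

A *challenge* to $f$ with *threat* $\Gamma>0$ is a list of blocks $(x_i,g_i,\ell_i,w_i)$. Here $g_i\in\mathcal F$, the $\ell_i$ are positive integers with $\sum_i\ell_i\le n$, and $0<w_i\le\ell_i\Delta(f)$. For every $i$ we require
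$$\ell_i\,\Delta_{g_i}(x_i,a_f(x_i))\ge\Gamma,\tag{1}$$
$$\sum_{j\le i}I_f(g_i;x_j,\ell_j,w_j)\le1.\tag{2}$$
Condition (1) says that trusting $f$ throughout block $i$ is costly if $g_i$ is true. Condition (2) says that the budgets $w_j$ do not expose $g_i$ in time.

The *price* of the challenge is $W=\sum_iw_i$. Let $C_n(f)$ be the supremum of $\min\{\Gamma,W\}$ over all challenges to $f$, or zero if there is none. For a class with a gap, the *competition number* is $C_n(\mathcal F)=\sup_fC_n(f)$.

**A combinatorial counterpart.** An *$\epsilon$-chain* of length $m$ consists of a center $f\in\mathcal F$ and pairs $(x_i,g_i)\in\mathcal X\times\mathcal F$, $i\le m$, such that
$$a_{g_i}(x_i)\ne a_f(x_i)\qquad\text{and}\qquad\|g_i(x_j)-f(x_j)\|_\infty\le\epsilon\quad\text{for all }j<i.$$
It is an *$\epsilon$-star* if the last inequality holds for all $j\ne i$. A chain or star is *competing* if also $|g_i-f|(x_i,a_f(x_i))\le\epsilon$ for all $i$. Let $\mathrm{cdim}(\mathcal F,\epsilon)$ be the supremum of the lengths of competing $\epsilon$-chains.

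**Proposition 1.** *Let $\mathcal F$ have gap $\Delta$.*

*(a) For all $\epsilon>0$, $C_n(\mathcal F)\le(\mathrm{cdim}(\mathcal F,\epsilon)+1)(\epsilon^{-2}+2/\Delta)$.*

*(b) If $m\le\sqrt n$ is a positive integer and $\mathrm{cdim}(\mathcal F,\frac1{2m})\ge m$, then $C_n(\mathcal F)\ge\Delta m/(2K)$.*

**Example: a code spread over contexts.** The following is a contextual analogue of the cheating code in [11]. Let $\mathcal X=[N]$ and $\mathcal F^{\rm code}=\{f_1,\dots,f_N\}$, where
$$f_i(x)=\Big(\tfrac12,\ \ \tfrac14+\tfrac12\mathbf 1\{x=i\},\ \ \tfrac14c_{i,x}\Big),\qquad c_{i,x}\in\{0,1\}.$$
The gap is $1/4$, and arm 3 is never optimal. The pairs $(x,2)$ show that the eluder dimension is at least $N-1$. Yet the bits can be chosen so that $\mathrm{cdim}(\mathcal F^{\rm code},1/8)=O(\ln N)$ (Appendix B). We fix such a choice.

## 3 Pessimism Against Competing Explanations (PACE)

PACE uses a forecaster that predicts the vector $f^*(x_t)$ before each pull. A suitable one is given in Lemma 1.

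**Algorithm 1 (PACE).** The inputs are $\mathcal F$, a forecaster, and $\beta\ge1$. Set $\Lambda_0=0$. For $t=1,\dots,n$:

1. Observe $x_t$ and obtain a forecast $v_t\in[0,1]^K$. Let $\bar a_t\in\arg\max_av_t(a)$.
2. Set
$$\gamma_t=K(4+\Lambda_{t-1}/\beta),\qquad\delta_t=4K/\gamma_t,\qquad d_t(a)=\max\{v_t(\bar a_t)-v_t(a),\delta_t\}.$$
3. For $u\in\mathbb R^K$ define
$$\|u\|_{t,\lambda}^2=u(\bar a_t)^2+\sum_{a\ne\bar a_t}\frac{\lambda}{d_t(a)}u(a)^2.$$
Once $\lambda_s$ has been chosen, abbreviate $\|\cdot\|_{s,\lambda_s}$ to $\|\cdot\|_s$.
4. Let $\mathcal F_t=\{g\in\mathcal F:\sum_{s<t}\|g(x_s)-v_s\|_s^2\le\beta\}$.
5. Let $\lambda_t$ be the smallest $\lambda\in[0,2/\gamma_t]$ such that
$$\Delta_g(x_t,\bar a_t)\le\gamma_t\,\|g(x_t)-v_t\|_{t,\lambda}^2\qquad\text{for all }g\in\mathcal F_t.\tag{3}$$
If there is none, set $\lambda_t=2/\gamma_t$. Put $\Lambda_t=\Lambda_{t-1}+\lambda_t$.
6. Pull each $a\ne\bar a_t$ with probability $p_t(a)=\lambda_t/d_t(a)$, and $\bar a_t$ otherwise.

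Since $\lambda_t/d_t(a)\le1/(2K)$, we have $p_t(\bar a_t)\ge1/2$. PACE needs neither the gap nor the competition number. For a finite class, a round takes $O(K|\mathcal F|)$ arithmetic operations.

**Where is the pessimism?** Suppose $g$ violates (3) at $\lambda=0$ and has a non-negligible stake $r=\Delta_g(x_t,\bar a_t)\ge\delta_t$. Then $|g(x_t,\bar a_t)-v_t(\bar a_t)|<r/2$, and hence $\max_ag(x_t,a)>v_t(\bar a_t)+r/2$. So $g$ nearly competes with the forecast and promises more than it does. In every such dispute the forecast is the pessimist, and it sets the prices $d_t(a)$. Sufficiently docile hypotheses satisfy (3) at $\lambda=0$ and trigger no exploration.

CROP takes its reference from the confidence set. We use a forecaster because its total error stays small even when there are very many docile hypotheses.

**Why spend on every arm?** When PACE explores, it spends the same budget on all arms, including those that no hypothesis considers optimal. This costs a factor $K$, but it collects evidence against optimists that will compete only at later contexts. If no optimist calls for it, there is no exploration at all.

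## 4 Analysis

**Theorem 1.** *Let $\mathcal F$ be finite. Run PACE with $\beta=106\ln(3|\mathcal F|n)$ and the forecaster of Lemma 1, using the members of $\mathcal F$ as experts and $\alpha=0$. For every $f^*\in\mathcal F$ and every adversary,*
$$\mathbb E\,\mathrm{Reg}_n\le1+8K\beta+12\sqrt{Kn\beta}.$$
*If $\Delta(f^*)>0$, then also*
$$\mathbb E\,\mathrm{Reg}_n\le1+8K\beta+1536\,K\beta\max\{C_n(f^*),\,1/\Delta(f^*)\}.$$

The proof is in Appendix C. The regret is at most of order $K(\beta+\Lambda_n)$, so the task is to bound the total budget $\Lambda_n$. Each unit of budget refutes either the forecast or an optimist. The first alternative accounts for $O(\beta/\Delta(f^*))$.

In the remaining rounds, some optimist nearly competes with $f^*$. These rounds do not yet form a hard instance, because each context may appear only once. We therefore retain each round with a small probability and repeat its context an inversely proportional number of times. In expectation this scales the budget and the evidence by the same factor, while making each retained optimist dangerous. The result is a challenge to $f^*$.

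**Example: a code spread over contexts.** By Theorem 1 and Proposition 1(a), PACE has regret $O(\ln N\cdot\ln(Nn))$ on $\mathcal F^{\rm code}$.

A learner who pulls only plausibly optimal arms, as optimism and Thompson sampling do, never pulls arm 3. She faces the two-armed class in which $(i,f_i)_{i<N}$ is a competing $0$-chain with center $f_N$. By Proposition 1(b) and Theorem 2 below, her worst-case regret is $\Omega(\min\{N,\sqrt n\})$. For $N=\lceil\sqrt n\,\rceil$, the comparison is $\ln^2n$ against $\sqrt n$.

## 5 Lower bound: every challenge must be paid for

**Theorem 2.** *Let $\mathcal F$ be any class, and assume $\mathcal N(0,1)$ noise. For every challenge to $f$ with threat $\Gamma$ and price $W$, there is a fixed context sequence on which every learner has regret at least $W/24$ under $f$, or at least $\Gamma/28$ under one of the $g_i$. This holds even if she knows the sequence in advance.*

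The proof is in Appendix D. A learner need not divide her budget in the proportions $w_j$, and might concentrate it on one unusually revealing context. We show that such contexts can be deleted while keeping half of the price.

Theorems 1 and 2 give the characterization.

**Corollary 1.** *For every finite class with gap $\Delta$ and every $n\ge2$,*
$$\frac{C_n(\mathcal F)}{28}\ \le\ R_n(\mathcal F)\ \le\ O\Big(K\ln(|\mathcal F|n)\,\big(C_n(\mathcal F)+1/\Delta\big)\Big),$$
*where the hidden constant is absolute.*

## 6 Infinite classes: three regimes

Consider a complete binary tree whose internal nodes carry a context–arm pair $z$ and a threshold $\theta$. The tree is *shattered with margin $\eta$* if every root-to-leaf path has some $g\in\mathcal F$ with $g(z)\ge\theta+\eta$ at its right turns and $g(z)\le\theta-\eta$ at its left turns.

We call $\mathcal F$ *online learnable* if, for each $\eta>0$, such trees have bounded depth. This is finiteness of the sequential fat-shattering dimension [14]. It allows nonparametric classes with arbitrarily slow regression rates. Let $\Pi=\{a_f(\cdot):f\in\mathcal F\}$ be the set of optimal policies.

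**Theorem 3.** *Let $\mathcal F$ be online learnable and have a gap.*

1. *If $\Pi$ is finite and $\mathrm{cdim}(\mathcal F,\epsilon)=0$ for some $\epsilon>0$, then $R_n(\mathcal F)=O(1)$.*
2. *If $\mathrm{cdim}(\mathcal F,\epsilon)=\infty$ for all $\epsilon>0$, then $R_n(\mathcal F)$ is $\Omega(\sqrt n)$ and $O(\sqrt{n\ln n})$.*
3. *In all other cases, $R_n(\mathcal F)=\Theta(\ln n)$.*

*The constants depend on $\mathcal F$. The lower bounds hold already for i.i.d. contexts from a known distribution that depends on $n$.*

Thus logarithmic regret is achievable exactly when competing chains have bounded length at some scale. The proof is in Appendix E.

## 7 Discussion

**The remaining factors.** With a single context, $C_n(f)\le2/\Delta(f)$ (Appendix B), while the regret can be of order $K\ln(n)/\Delta$ [8]. So the factor $K\ln n$ in Corollary 1 cannot be dropped. The competition number describes how exploration costs accumulate across contexts. Choosing the best informative arms within a context, as CROP does, would require a finer quantity.

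**What is not covered.** Corollary 1 is uninformative when $\Delta\lesssim n^{-1/2}$, and case 2 of Theorem 3 leaves a factor $\sqrt{\ln n}$. For i.i.d. contexts we classify the rates of online learnable classes, but we do not prove an analogue of Corollary 1 at every horizon.

# Appendix

## A Related work

**Fast rates with general classes.** The closest work is [7]. Repeating the contexts of an eluder sequence to obtain a lower bound follows that paper. Sekhari et al. [17] combine online regression with disagreement-based exploration under preference feedback, again with eluder-dimension bounds. Our Lemma 4 adapts the Ramsey argument of Li et al. [13], which relates the eluder, star and threshold dimensions.

**Competing hypotheses.** Their role goes back to [3, 8], and their absence underlies bounded regret [12]. Instance-optimal methods [9, 19] treat a fixed environment, and hence a fixed context distribution. From [11] we take the use of informative arms, the separation of docile from competing hypotheses, and the argument that exploration refutes one of the two disputants.

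**Regression-based algorithms.** Probabilities inversely proportional to gaps come from [2, 6], and confidence sets built from online forecasts come from [1, 5]. Constraint (3) resembles the decision-estimation coefficient [4, 5]. The contextual bound in [5] treats each context separately, so it does not capture the code in our example. Lemma 1 uses the fixed-point device of defensive forecasting [18].

**Classification of rates.** Noiseless apple tasting [10] has the trichotomy $1$, $\sqrt n$, $n$ [15]. Its rate $\sqrt n$ has the same cause as ours, namely errors that exploitation does not reveal.

## B Details of the arguments

**Proof of Proposition 1.** (a) Consider a challenge to $f$. Let $a$ be the best arm of $g_i$ at $x_i$, and let $u=g_i(x_i)-f(x_i)$. Then $u(a)-u(a_f(x_i))\ge\Delta_f(x_i,a)$. Since $\ell_i\ge w_i/\Delta_f(x_i,a)$, condition (2) gives
$$1\ge\frac{w_i}{\Delta_f(x_i,a)}\cdot\frac{\Delta_f(x_i,a)^2}{2},$$
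so $w_i\le2/\Delta(f)\le 2/\Delta$. If there is only one context, the same computation for the last hypothesis, with all blocks merged, gives $W\le2/\Delta(f)$.

We may assume $\Gamma\ge\epsilon^{-2}$. Then every $\ell_j\ge\epsilon^{-2}$ by (1). By (2), $|g_i-f|(x_j,a_f(x_j))\le\epsilon$ for all $j\le i$.

Say that $j<i$ *exposes* $i$ if $\|g_i(x_j)-f(x_j)\|_\infty>\epsilon$. Such a block contributes at least $w_j\epsilon^2$ to (2). The blocks exposing $i$ therefore have total price at most $\epsilon^{-2}$.

Repeatedly record the last remaining block, then delete it and all blocks exposing it. Each step removes price at most $\epsilon^{-2}+2/\Delta$. The recorded blocks, in their original order, form a competing $\epsilon$-chain. This proves (a).

(b) Take a competing $\epsilon$-chain of length $m$ with $\epsilon=1/(2m)$. Set $\ell_i=m$ and $w_i=\Delta/(2K)$. The total length is $m^2\le n$, and (1) holds with $\Gamma=m\Delta$. In (2), the best arms contribute at most $m^2\epsilon^2$. The other arms contribute at most $m\epsilon^2/2$ in earlier blocks and $1/2$ in block $i$. The sum is below 1. ∎

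**Choosing the code.** Draw the bits independently and uniformly. In a competing $\frac18$-chain with center $f_k$, we must have $x_i\ne k$ and $g_i=f_{x_i}$. The $x_i$ are distinct, and $c_{x_i,x_j}=c_{k,x_j}$ for all $j<i$. Hence such a chain of length $m$ exists with probability at most $N^{m+1}2^{-m(m-1)/2}$. This is below 1 for $m=4\lceil\log_2N\rceil+2$.

## C Upper bound proof

### C.1 The forecaster

An *expert* $h$ announces a vector $h_t\in[0,1]^K$ after seeing $x_1,\dots,x_t$.

**Lemma 1.** *Given $M$ experts and $\alpha\ge0$, let $L=\ln(3Mn)$. There is a forecaster for which, under any sampling rule $(p_t)$, the following holds with probability at least $1-1/n$. If some expert satisfies $\|h_t-f^*(x_t)\|_\infty\le\alpha$ for all $t\le n$, then*
$$\sum_{t=1}^n\sum_ap_t(a)\big(|v_t(a)-f^*(x_t,a)|-2\alpha\big)_+^2\le53L.$$

*Proof.* Let $S(z)=\mathrm{sign}(z)(|z|-\alpha)_+$, and start with weights $\omega_1(h)=1$. By the intermediate value theorem, we can choose $v_t(a)\in[0,1]$ such that
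$$\sum_h\omega_t(h)\,S(h_t(a)-v_t(a))=0.$$
For $\alpha=0$ this is the weighted mean. Put $s_t=s_t(h)=S(h_t(a_t)-v_t(a_t))$ and update
$$\omega_{t+1}(h)=\omega_t(h)\exp\Big(\tfrac16\big[s_t(y_t-v_t(a_t))-s_t^2/2\big]\Big).$$

Let $b_t=f^*(x_t,a_t)-v_t(a_t)$. Given the past and $a_t$, the update factor has mean at most $e^z$, where $z=s_tb_t/6-5s_t^2/72$. Since $|z|\le|s_t|/4$,
$$e^z\le1+z+z^2\le1+s_tb_t/6.$$
By the choice of $v_t$, the total weight is a supermartingale.

Let $\bar s_t^2=\sum_ap_t(a)S(h_t(a)-v_t(a))^2$. For each expert, the processes
$$\exp\Big(-\sum_t(s_t\xi_t/2+s_t^2/8)\Big)\qquad\text{and}\qquad\exp\Big(\sum_t\big((1-e^{-1})\bar s_t^2-s_t^2\big)\Big)$$
are also supermartingales. By Markov's inequality and a union bound, with probability at least $1-1/n$ every expert satisfies
$$\sum_t\big(s_tb_t+s_t\xi_t-s_t^2/2\big)\le6L,$$
$$\sum_ts_t\xi_t\ge-\tfrac14\sum_ts_t^2-2L,$$
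$$(1-e^{-1})\sum_t\bar s_t^2\le\sum_ts_t^2+L.$$

An expert within $\alpha$ of the truth has $s_tb_t\ge s_t^2$. For it, the first two inequalities give $\sum_ts_t^2\le32L$, and the third gives $\sum_t\bar s_t^2\le53L$. Finally, $(|v_t(a)-f^*(x_t,a)|-2\alpha)_+\le|S(h_t(a)-v_t(a))|$. ∎

### C.2 Lemmas on the execution of PACE

The next two lemmas are deterministic. Fix a run of PACE with any class $\mathcal F$, and any $f\in\mathcal F$ such that
$$\sum_{t=1}^nH_t\le\beta,\qquad\text{where }e_t=f(x_t)-v_t\text{ and }H_t=\|e_t\|_t^2.\tag{4}$$
In particular, $f\in\mathcal F_t$ for all $t$.

Since $\lambda_t/d_t(a)\le1$, every vector $u$ and arm $a\ne\bar a_t$ satisfy
$$\|u\|_t^2\ge\frac{\lambda_t}{2d_t(a)}\big(u(a)-u(\bar a_t)\big)^2.\tag{5}$$
Suppose $r=\Delta_f(x_t,\bar a_t)\ge\delta_t$, and let $a=a_f(x_t)$. Then
$$e_t(a)-e_t(\bar a_t)=r+v_t(\bar a_t)-v_t(a)\ge\max\{r,d_t(a)\}.$$
By (5), we conclude that
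$$\Delta_f(x_t,\bar a_t)\ge\delta_t\quad\Longrightarrow\quad H_t\ge\lambda_t\Delta_f(x_t,\bar a_t)/2.\tag{6}$$

**Lemma 2.** *Under (4),*
$$\sum_t\sum_ap_t(a)\Delta_f(x_t,a)\le8K\beta+6K\Lambda_n.$$
*Moreover, $\Lambda_n\le2\sqrt{n\beta/K}$.*

*Proof.* Let $r=\Delta_f(x_t,\bar a_t)$. If (3) holds at $\lambda_t$, then $r\le\gamma_tH_t$. Otherwise $\lambda_t=2/\gamma_t$. In that case either $r<\delta_t=2K\lambda_t$, or $r\le\gamma_tH_t$ by (6). So we always have $r\le\gamma_tH_t+2K\lambda_t$.

For $a\ne\bar a_t$, the inequality $|z|\le\delta_t/2+z^2/(2\delta_t)$ gives
$$f(x_t,\bar a_t)-f(x_t,a)\le d_t(a)+|e_t(\bar a_t)|+|e_t(a)|\le2d_t(a)+\frac{e_t(\bar a_t)^2+e_t(a)^2}{2\delta_t}.$$
Multiplying by $p_t(a)$ and summing over $a\ne\bar a_t$ gives at most $2K\lambda_t+H_t/(2\delta_t)$. The regret of round $t$ is therefore at most $2\gamma_tH_t+4K\lambda_t$. Sum over $t$, using $\gamma_t\le K(4+\Lambda_n/\beta)$ and (4).

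For the second claim, $\lambda_t\le2\beta/(K(4\beta+\Lambda_{t-1}))\le1$. Hence
$$\Lambda_t^2-\Lambda_{t-1}^2=\lambda_t(2\Lambda_{t-1}+\lambda_t)\le4\beta/K.\qquad∎$$

**Lemma 3.** *Under (4), if $\Delta(f)>0$, then $\Lambda_n\le256\beta\max\{C_n(f),1/\Delta(f)\}$.*

*Proof.* Write $\Lambda=\Lambda_n$ and $\Delta=\Delta(f)$, and assume $\Lambda\ge256\beta/\Delta$. We construct a challenge whose threat and price are both at least $\Lambda/(256\beta)$.

**Step 1: good rounds.** Call $t$ *good* if
$$\Lambda_{t-1}\ge\Lambda/4,\qquad\lambda_t\ge\Lambda/(8n),\qquad H_t\le\lambda_t\Delta/16.$$
The rounds violating these conditions carry budget at most $\Lambda/4+1$, $\Lambda/8$ and $16\beta/\Delta$, respectively. Hence
$$\sum_{t\text{ good}}\lambda_t\ge\Lambda/2.$$
In a good round, $\gamma_t\ge\Lambda/(2\beta)$ and $\lambda_t\le\delta_t\le16\beta/\Lambda\le\Delta$.

**Step 2: the reference is accurate.** In a good round, $\bar a_t=a_f(x_t)$. Otherwise (6) would give $H_t\ge\lambda_t\Delta/2$. We also have
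$$d_t(a)\le2\Delta_f(x_t,a)\qquad\text{for all }a\ne\bar a_t.\tag{7}$$
Indeed, if (7) failed, then $d_t(a)>2\Delta>\delta_t$, so $d_t(a)=v_t(\bar a_t)-v_t(a)$. This would give $e_t(a)-e_t(\bar a_t)>d_t(a)/2$, and then $H_t\ge\lambda_t\Delta/4$ by (5).

Define $J_t(g)=I_f(g;x_t,1,\lambda_t)$. By (7), $J_t(g)\le2\|g(x_t)-f(x_t)\|_t^2$ in good rounds.

**Step 3: an optimist is hidden.** Let $t$ be good. Since $\lambda_t>0$, constraint (3) fails at $\lambda_t/2$. So some $g_t\in\mathcal F_t$ has
$$r_t:=\Delta_{g_t}(x_t,\bar a_t)>0\qquad\text{and}\qquad\|g_t(x_t)-v_t\|_t^2\le2r_t/\gamma_t.$$

Let $u=g_t(x_t)-f(x_t)$, and let $a$ be a best arm of $g_t$ at $x_t$. Then $u(a)-u(\bar a_t)\ge\Delta_f(x_t,a)$. By (5) and (7), $\|u\|_t^2\ge\lambda_t\Delta/4\ge4H_t$. The triangle inequality gives
$$\|u\|_t^2\le4r_t/\gamma_t+2H_t\le4r_t/\gamma_t+\|u\|_t^2/2.$$
Consequently,
$$\lambda_t\Delta/4\le\|u\|_t^2\le16\beta r_t/\Lambda.\tag{8}$$
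Since both $g_t$ and $f$ belong to $\mathcal F_t$, the triangle inequality also gives
$$\sum_{s<t,\ s\text{ good}}J_s(g_t)\le8\beta.\tag{9}$$

**Step 4: turning rounds into blocks.** Put $\Gamma=\Lambda/(128\beta)\ge1$. For good $t$, let
$$\ell_t=\lceil\Gamma/r_t\rceil\le2\Gamma/r_t,\qquad w_t=\ell_t\lambda_t.$$
The block $(x_t,g_t,\ell_t,w_t)$ satisfies (1) and $0<w_t\le\ell_t\Delta$. Its evidence against any $g$ is $\ell_tJ_t(g)$. By (8),
$$\ell_tJ_t(g_t)\le\frac12,\qquad\ell_t\le\frac1{\lambda_t\Delta}\le\frac{8n}{\Lambda\Delta}\le\frac n2.\tag{10}$$

**Step 5: thinning.** Select each good $t$ independently with probability $1/(64\beta\ell_t)$. *Keep* a selected $t$ if
$$\sum_{s<t,\ s\text{ selected}}\ell_sJ_s(g_t)\le\frac12\qquad\text{and}\qquad\sum_{s<t,\ s\text{ selected}}\ell_s\le\frac n2.$$
These two sums are independent of whether $t$ is selected. Their expectations are at most $1/8$, by (9), and $n/64$. By Markov's inequality, a selected round is kept with probability at least $1/2$.

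By (10), the kept blocks satisfy (2) and have total length at most $n$. Their expected price is at least
$$\sum_{t\text{ good}}\frac{w_t}{128\beta\ell_t}\ge\frac{\Lambda}{256\beta}.$$
Some outcome attains this value, and it is the required challenge. ∎

### C.3 Proof of Theorem 1

Since $p_t(\bar a_t)\ge1/2$, we have $\|u\|_t^2\le2\sum_ap_t(a)u(a)^2$. By Lemma 1 with $\alpha=0$, condition (4) holds for $f=f^*$ with probability at least $1-1/n$. On this event, apply Lemmas 2 and 3. Its complement contributes at most 1 to
$$\mathbb E\,\mathrm{Reg}_n=\mathbb E\sum_t\sum_ap_t(a)\Delta_{f^*}(x_t,a).\qquad∎$$

## D Lower bound proof

We use two standard facts. First, the KL divergence between the histories under $f$ and $g$, up to a bounded stopping time $\tau$, equals $\frac12\mathbb E_f\sum_{t\le\tau}(g-f)^2(x_t,a_t)$. Second, data processing gives $\mathrm{KL}(P\|Q)\ge P(B)\ln(1/Q(B))-\ln2$. Therefore
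$$P(B)\ge\tfrac12\quad\Longrightarrow\quad Q(B)\ge\tfrac14e^{-2\mathrm{KL}(P\|Q)}.\tag{11}$$
If the divergence is at most $5/8$, the last expression exceeds $1/14$.

**Proof of Theorem 2.** Let $A_{ij}=I_f(g_i;x_j,0,w_j)$ for $j\le i$, and $A_{ij}=0$ otherwise. By (2), $\sum_{i,j}w_iA_{ij}\le W$. Hence the set
$$U=\Big\{j:\sum_iw_iA_{ij}\le2w_j\Big\}$$
has total price at least $W/2$. For $j\in U$ in increasing order, present $x_j$ for $\ell_j$ rounds. Fill the remaining rounds arbitrarily.

Let $c_j$ be the learner's expected regret in block $j$ under $f$, and suppose $\sum_{j\in U}c_j<W/24$. Define
$$u_i=\frac{c_i}{w_i}+\sum_{j\in U}A_{ij}\frac{c_j}{w_j}.$$
Then $\sum_{i\in U}w_iu_i\le3\sum_{j\in U}c_j<W/8$. So some $i\in U$ has $u_i\le1/4$.

Under $f$, a suboptimal arm $a$ is pulled at most $c_j/\Delta_f(x_j,a)$ times in block $j$ in expectation. Together with (2), this bounds the divergence from $f$ to $g_i$ at the end of block $i$ by $(1+u_i)/2\le5/8$.

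The expected number of suboptimal pulls in block $i$ under $f$ is at most $c_i/\Delta(f)\le\ell_i/4$. Thus, with probability at least $1/2$, the arm $a_f(x_i)$ is pulled at least $\ell_i/2$ times in that block. By (11), this event has probability at least $1/14$ under $g_i$. By (1), the regret under $g_i$ is at least $\Gamma/28$. ∎

## E Proof of Theorem 3

Let $\Delta$ be the gap of $\mathcal F$. We use the following consequence of the expert construction of Rakhlin, Sridharan and Tewari [14].

**Fact.** *If $\mathcal F$ is online learnable and $\alpha>0$, there is a constant $c$ with the following property. For every $m$ there are at most $(2m)^c$ rules, each mapping prefixes $(z_1,\dots,z_s)$ to $[0,1]$, such that for every $g\in\mathcal F$ and every sequence $z_1,\dots,z_m$, some rule is within $\alpha$ of $g(z_s)$ for all $s\le m$.*

### E.1 The upper bounds in cases 2 and 3

In case 2, take $\alpha=\Delta/8$. In case 3, choose $\epsilon$ with $\mathrm{cdim}(\mathcal F,\epsilon)<\infty$ and take $\alpha=\min\{\Delta,\epsilon\}/8$. Apply the Fact to the $nK$ pairs $(x_t,a)$, ordered by time. Use the resulting experts in Lemma 1, and set $\beta=106L=O(\ln n)$.

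Tag each context with its round. Let $\widetilde{\mathcal F}$ consist of all $[0,1]$-valued functions of $(t,x,a)$ that are uniformly within $2\alpha$ of a member of $\mathcal F$. Each has the same best arms as that member. The class $\widetilde{\mathcal F}$ has gap $\Delta/2$, and in case 3,
$$\mathrm{cdim}(\widetilde{\mathcal F},\epsilon/2)\le\mathrm{cdim}(\mathcal F,\epsilon).$$
Run PACE with $\widetilde{\mathcal F}$.

After the run, let $\tilde f(t,x_t,a)$ be the point closest to $v_t(a)$ within distance $2\alpha$ of $f^*(x_t,a)$. Let $\tilde f=f^*$ elsewhere. Then $\tilde f\in\widetilde{\mathcal F}$, and by Lemma 1 it satisfies (4) with probability at least $1-1/n$. Lemmas 2 and 3 are deterministic, so they apply to $\tilde f$.

Since $\Delta_{f^*}\le2\Delta_{\tilde f}$ pointwise, Lemma 2 gives regret $O(\sqrt{n\ln n})$. In case 3, Proposition 1(a) bounds $C_n(\widetilde{\mathcal F})$ independently of $n$, so Lemma 3 gives regret $O(\ln n)$.

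### E.2 The upper bound in case 1

**A deviation bound.** Let $z_1,z_2,\dots$ be the context–arm pairs of any subsequence of rounds, each selected before its reward is seen. Let $\xi_s$ be the corresponding noises. Call $k$ *bad* if the $k$-th such round occurs and
$$\sup_{g\in\mathcal F}\sum_{s\le k}\xi_s(g-f^*)(z_s)>k\epsilon^2/4.$$

Use the Fact with $\alpha=\epsilon^2/16$ and $m=k$. If $k$ is bad, then either $\sum_{s\le k}|\xi_s|>2k$, or some rule $h$ has $\sum_{s\le k}\xi_s(h_s-f^*(z_s))>k\epsilon^2/8$. By Chernoff bounds, these events have probabilities at most $(2e^{-3/2})^k$ and $(2k)^ce^{-k\epsilon^4/128}$. Hence
$$\mathbb P(k\text{ is bad})\le c_1e^{-c_2k}$$
for constants $c_1,c_2>0$, conditionally on any starting history.

**The algorithm.** Work in phases $j=1,2,\dots$, cycling through $\Pi$ and playing one policy $\pi$ per phase. For each $\pi'\ne\pi$, monitor the rounds of the current phase in which $\pi'(x_t)\ne\pi(x_t)$. End the phase once, for some $\pi'$, both of the following hold:

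- There have been at least $j$ monitored rounds.
- On those rounds, the infimum of the squared loss over hypotheses with policy $\pi'$ is at most the infimum over hypotheses with policy $\pi$.

**Its regret.** Suppose the true policy is one of $\pi,\pi'$. Since $\mathrm{cdim}(\mathcal F,\epsilon)=0$, every hypothesis with the other policy differs from $f^*$ by more than $\epsilon$ at every monitored pull. Unless $k$ is bad, its loss after $k$ monitored rounds exceeds that of $f^*$ by at least $k\epsilon^2/2$.

So if phase $j$ uses a wrong policy, it makes at most $j+O(1)$ suboptimal pulls in expectation. If it uses the true policy, it ends with probability $O(e^{-c_2j})$. The true policy recurs every $|\Pi|$ phases, so phase $j$ is reached with probability $O(e^{-c_2j})$. Summing over $j$ gives bounded regret.

### E.3 The lower bounds

**Lemma 4.** *For all $m$ and $\epsilon>0$, every sufficiently long $(\epsilon/2)$-chain contains an $\epsilon$-star of length $m$.*

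*Proof.* Color a pair $i<j$ with 0 if $\|g_i(x_j)-f(x_j)\|_\infty\le\epsilon$. Otherwise color it with an arm and a sign $(a,\sigma)$ such that $\sigma(g_i-f)(x_j,a)>\epsilon$.

Within a monochromatic set of color $(a,\sigma)$, the value $\sigma(g_i-f)(x_j,a)$ exceeds $\epsilon$ for $i<j$ and is at most $\epsilon/2$ for $i>j$. Use its odd-numbered hypotheses as leaves and its even-numbered contexts as binary search queries, with thresholds $f(x_j,a)+3\sigma\epsilon/4$. A set of size $2^{d+1}$ then yields a tree of depth $d$ shattered with margin $\epsilon/4$.

Such sets therefore have bounded size. By Ramsey's theorem, a long enough chain contains $m$ indices all of whose pairs have color 0. ∎

For the rest of the proof, let $n$ be large, $m=\lfloor\sqrt n\rfloor$, and $\epsilon=n^{-1/2}<\Delta/2$. The contexts of an $\epsilon$-star are then distinct.

**Case 2.** Lemma 4 provides a competing $\epsilon$-star of length $m$. Draw contexts uniformly from it. Suppose the regret under its center $f$ is at most $\Delta m/4$. Then for some $i$, the expected number of suboptimal pulls at $x_i$ under $f$ is at most $1/4$.

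Let $B$ be the event that $x_i$ appears at least $m/2$ times and $a_f(x_i)$ is pulled at every appearance. For large $n$, $\mathbb P_f(B)\ge1/2$. The divergence from $f$ to $g_i$ is at most $(n\epsilon^2+1/4)/2=5/8$. By (11), the regret under $g_i$ is at least $\Delta m/28$.

**Case 3, when $\mathrm{cdim}$ is positive at every scale.** Take a competing $\epsilon$-chain $(x,g)$ of length one with center $f$, and always present $x$. Suppose the regret under $f$ is at most $\Delta\ln(n)/2$.

Then, under $f$, the arm $a_f(x)$ is pulled at least $n/2$ times with probability at least $1/2$. The divergence from $f$ to $g$ is at most $(1+\ln(n)/2)/2$. By (11), the regret under $g$ is at least $\Delta\sqrt n/(8e)$. In either event the worst-case regret is $\Omega(\ln n)$.

**Case 3, when $\Pi$ is infinite.** We first construct arbitrarily long $(\epsilon/2)$-chains. Start with $\mathcal G_0=\mathcal F$. Suppose $\mathcal G_{i-1}$ induces infinitely many policies, and choose $x_i$ at which two of them differ. Partition $\mathcal G_{i-1}$ by the cell of $g(x_i)$ in a grid of width $\epsilon/2$. Let $\mathcal G_i$ be a part that still induces infinitely many policies.

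After the desired number of steps, take $f$ in the last part. For each $i$, choose $g_i\in\mathcal G_{i-1}$ with $a_{g_i}(x_i)\ne a_f(x_i)$. This is an $(\epsilon/2)$-chain. By Lemma 4 we obtain an $\epsilon$-star of length $m$, and we draw contexts uniformly from it.

Let $k=\lfloor\ln(n)/4\rfloor$, and suppose the regret under every $g_i$ is at most $\Delta k/4$. Let $B_i$ be the event that $x_i$ appears at least $k$ times and an arm other than $a_f(x_i)$ is pulled at one of its first $k$ appearances. For large $n$, $\mathbb P_{g_i}(B_i)\ge1/2$.

Stop at the $k$-th appearance of $x_i$, or at time $n$ if that is earlier. Up to this time, the divergence from $g_i$ to $f$ is at most $(k+1)/2$. By (11), $\mathbb P_f(B_i)\ge n^{-1/4}/(4e)$. Summing over $i$, the regret under $f$ is at least $\Delta mn^{-1/4}/(4e)$. Again the worst-case regret is $\Omega(\ln n)$, which completes the proof. ∎
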